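\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}

\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ptr}{ptr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Rouch\'e theorems for randomly regularized\\ singular matrix pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rouch\'e's theorem fails for singular matrix pencils: an arbitrarily small error in the data can remove every eigenvalue
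from a region. We show that randomized regularization restores the lower bound on the number of eigenvalues in a
probabilistic sense, for errors of finite size and for arbitrary Jordan and Kronecker structure. Suppose that a pencil of
normal rank $r$ has $m$ eigenvalues in a bounded open set, and that on the boundary its $r$th singular value is at least
$t$ and the error has norm at most $\epsilon$. We give a regularization, using $\epsilon$ but not $r$, for which the
expected shortfall in the number of eigenvalues is at most $4m\epsilon^2/t^2$. This bound is independent of the size of
the pencil and of the shape of the set. For the random projection of a rectangular pencil of full normal rank we obtain a
bound of the same kind that is attained for every $m$. Both results follow from a new inequality between the number of
eigenvalues of a randomly projected matrix polynomial and the singular values of a Toeplitz operator. For square pencils
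and smooth Jordan domains we also treat two-sided normal rank projection and Gaussian perturbation, with additional
polynomial and logarithmic factors. Throughout, the random matrices are complex, the data error does not depend on them,
and arithmetic is exact.

\medskip\noindent
{\bf Keywords} Singular pencil $\cdot$ Rouch\'e's theorem $\cdot$ Multiple eigenvalues $\cdot$ Pseudospectra $\cdot$
Randomized numerical method $\cdot$ Random matrices

\medskip\noindent
{\bf Mathematics Subject Classification} 65F15 $\cdot$ 15A22 $\cdot$ 47A55 $\cdot$ 47B35 $\cdot$ 68W20 $\cdot$ 15B52
\end{abstract}

\section{Introduction}

This work is concerned with the effect of data errors on the finite eigenvalues of a matrix pencil $P(\lambda)=A-\lambda B$
that is singular, that is, rectangular or square with identically vanishing determinant. Its \emph{normal rank} $r$ is
the largest rank of $P(z)$ over $z\in\CC$, and its finite \emph{eigenvalues} are the points at which the rank drops
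below $r$.

For a regular pencil, the basic non-asymptotic perturbation result is Rouch\'e's theorem~\cite{GS}. If
$\sigma_{\min}(P(z))>\|E(z)\|$ on the boundary of a region $\Omega$, then $P$ and $P+E$ have equally many eigenvalues in
$\Omega$. Bounds for multiple eigenvalues, for clusters, and for the matching of eigenvalues are all derived from it.
The theorem does not extend to singular pencils. For instance,
\[
P(\lambda)=\begin{bmatrix}\lambda&0\\0&0\end{bmatrix},\qquad E=\begin{bmatrix}0&\epsilon\\ \epsilon&0\end{bmatrix}
\]
give a pencil $P+E$ without finite eigenvalues for every $\epsilon\ne0$, although $P$ has the eigenvalue $0$.

Wilkinson~\cite{Wil} observed that such behavior is rare in practice, and several recent methods rely on randomization
to avoid it. Hochstenbach, Mehl, and Plestenjak~\cite{HMP19,HMP23} turn $P$ into a regular pencil by a random
modification, projection, or augmentation. Kressner and Plestenjak~\cite{KP} proved that these operations typically
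multiply the condition number of a simple eigenvalue by a factor of order $k=n-r$, where $P$ is $n\times n$. Their
analysis, like the theory of weak condition numbers~\cite{LN} with which it is compared, concerns one simple eigenvalue
and the limit of vanishing error. It does not say how small the error has to be, and it does not apply to multiple
eigenvalues or clusters. An obstacle is that regularization creates spurious eigenvalues. They may be numerous and
arbitrarily close to $\partial\Omega$, which prevents a direct application of Rouch\'e's theorem to the regularized pencil.

Our goal is a substitute for Rouch\'e's theorem that is insensitive to the spurious eigenvalues. Let $P$ have $m$
eigenvalues in a bounded open set $\Omega$, and let $N$ be the number of eigenvalues in $\Omega$ after an error $E$ has
been added and the result has been regularized. Both are counted with multiplicities. The error is arbitrary, but it is
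fixed before the random matrices, which are complex, are drawn. We bound the expectation of the shortfall
$(m-N)_+=\max\{m-N,0\}$, which also bounds $\PP(N<m)$.

\begin{enumerate}
\item[a)] If $P$ is wide and $Q=P+E$ has full row rank on $\partial\Omega$, then the random projection of $Q$ to a square
pencil satisfies
\[
\EE(m-N)_+\le m\,\delta^2,\qquad \delta=\max_{z\in\partial\Omega}\|Q(z)^\dagger E(z)\|,
\]
whenever $\delta<1$ (Theorem~\ref{thm:rect}). Equality occurs for every $m$ and $\delta$.
\item[b)] Let $P$ be any pencil with $\sigma_r(P(z))\ge t$ and $\|E(z)\|\le\epsilon$ on $\partial\Omega$. Then
$(P+E)V_1+\epsilon V_2$, with Gaussian matrices $V_1,V_2$, satisfies
\[
\EE(m-N)_+\le 4m\,\epsilon^2/t^2
\]
(Theorem~\ref{thm:general}). This regularization does not use the normal rank, and neither the size of $P$ nor $k$
appears in the bound.
\item[c)] If, in the setting of b), $P$ is square, $\epsilon\le t/2$, and $\Omega$ is a smooth Jordan domain, then the
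normal rank projection of~\cite{HMP23,KP} satisfies the bound in b) up to a factor
$30r^2k^2\log^2(\mathrm{e}t/\epsilon)$. A similar bound holds for a Gaussian perturbation of $P$, which gives a
non-asymptotic form of Wilkinson's observation (Theorem~\ref{thm:two}). Some dependence on $k$ is unavoidable for the
projection.
\end{enumerate}

Statements a) and b) are consequences of our main result, Theorem~\ref{thm:main}, which bounds $\EE(m-N)_+$ by the sum of
the $m$ smallest squared singular values of a Toeplitz operator. To prove it, we replace the random projection by a long
sequence of small random changes of basis, and show that this sum is superharmonic with respect to them.

\paragraph{Related work}
First order expansions for generic perturbations of singular pencils, including multiple eigenvalues, are due to
De Ter\'an, Dopico, and Moro~\cite{DDM}. Probabilistic first order bounds for simple eigenvalues are given
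in~\cite{LN,KSG,KP}; see~\cite[Sec.~14]{EKN} for a recent survey of randomized regularization. The deterministic
bounds in~\cite{DK,Ste} restrict the perturbation so that it respects the singular structure. Shao~\cite{Shao} analyzes the
extraction of a single eigenpair from a tall pencil by a Gaussian sketch. We are not aware of an earlier bound on the
number of surviving eigenvalues under unrestricted errors of finite size.

Several ingredients have a history elsewhere. The regularization in b) is a matrix version of the perturbation by a
quotient of circular elements used by Haagerup and Schultz~\cite{HS}; for $P=\lambda I$ it gives the spherical
ensemble~\cite{Kri}. The mean number of eigenvalues follows from the formula of Edelman and Kostlan~\cite{EK}, and large
deviations of smooth statistics of the zeros of a Gaussian analytic function are bounded in~\cite{Sod}. For the disc, our
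Toeplitz operator is the one associated with normalized coprime factors in robust control~\cite{GM}. The random walk in
our proof is a discrete form of the Brownian motion of ellipsoids~\cite{NRW}.

\paragraph{Outline}
Section~\ref{sec:prelim} collects facts on matrix polynomials and Hardy spaces. The three regularizations are described
in Section~\ref{sec:methods} and analyzed in Section~\ref{sec:analysis}. The examples in Section~\ref{sec:examples}
address the sharpness of the bounds.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the spectral or operator norm, $\|\cdot\|_F$ for the Frobenius or Hilbert--Schmidt norm, and
$\dagger$ for the pseudoinverse. A \emph{Gaussian matrix} has independent standard complex normal entries. Most
proofs apply to matrix polynomials without change, so we work with these.

\subsection{Eigenvalues of matrix polynomials}

An $\ell\times n$ matrix polynomial $P$ of normal rank $r\ge1$ has a Smith form
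\begin{equation}\label{eq:smith}
P=L_1\begin{bmatrix}\diag(d_1,\dots,d_r)&0\\0&0\end{bmatrix}L_2,
\end{equation}
where $L_1,L_2$ are matrix polynomials with polynomial inverses~\cite{Gan}. The finite eigenvalues of $P$, with their
algebraic multiplicities, are the roots of $d_1\cdots d_r$. This polynomial divides every $r\times r$ minor of $P$. We
denote by $\nu_\Omega(P)$ the number of its roots in $\Omega$.

A bounded open set $\Omega\subset\CC$ will be called \emph{smooth} if its boundary $\Gamma$ consists of finitely many
disjoint smooth Jordan curves.

\begin{lemma}\label{lem:null}
Let $\Omega$ be smooth and let $g(z,w)$ be a polynomial in $z\in\CC$ and $w\in\CC^d$ such that $g(z,\cdot)\not\equiv0$
for every $z\in\Gamma$. Then for almost all $w$ the polynomial $g(\cdot,w)$ has no root on $\Gamma$.
\end{lemma}
\begin{proof}
The coordinate $z$ is nonconstant on each irreducible component of the hypersurface $\{g=0\}$ that meets
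$\Gamma\times\CC^d$. As $\Gamma$ has area zero, the part of the hypersurface over $\Gamma$ has $2d$-dimensional measure
zero. The same then holds for its projection to $\CC^d$.
\end{proof}

\subsection{Hardy spaces and a Toeplitz operator}

Let $\Omega$ be smooth. We write $L^2_n$ for the $\CC^n$-valued functions on $\Gamma$ that are square integrable with
respect to arc length. The Hardy space $H^2_n\subset L^2_n$ is the closure of the functions that are holomorphic near
$\overline\Omega$, and $\Pi$ is the orthogonal projector onto it. Matrix functions act by multiplication. Constant
matrices commute with $\Pi$.

By Cauchy's formula, evaluation at $z_0\in\Omega$ is continuous on $H_1^2$, and its kernel is $(z-z_0)H_1^2$. Hence, for a
scalar polynomial $d$ without roots on $\Gamma$, the subspace $dH_1^2$ is closed and its codimension in $H^2_1$ is
$\nu_\Omega(d)$. Together with~\eqref{eq:smith}, this gives the following.

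\begin{lemma}\label{lem:codim}
Let $P$ be an $\ell\times n$ matrix polynomial without eigenvalues on $\Gamma$, and let
\[
\mathcal C(P)=\{c\in H^2_\ell:\ c(z)\in\range P(z)\text{ almost everywhere on }\Gamma\}.
\]
Then $PH^2_n\subset\mathcal C(P)$ are closed subspaces, and the codimension of the first in the second is
$\nu_\Omega(P)$. If the normal rank is $\ell$, then $\mathcal C(P)=H^2_\ell$.
\end{lemma}

Now let $Q$ be an $r\times n$ matrix polynomial, $k=n-r\ge1$, that has full row rank on $\Gamma$. We denote by
$R=Q^\dagger Q$ and $K=I-R$ the pointwise orthogonal projectors onto the row space and the kernel. We equip $H^2_r$ with the
equivalent Hilbert space norm $\|c\|_Q=\|Q^\dagger c\|_{L^2}$ and consider
\[
T:H^2_n\to(H^2_r,\|\cdot\|_Q),\qquad T\xi=Q\xi .
\]
Since $\|T\xi\|_Q=\|R\xi\|_{L^2}$, this operator is a contraction, and $T^*T$ is the restriction of $\Pi R\Pi$ to $H^2_n$.

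\begin{lemma}\label{lem:compact}
The operator $I-TT^*$ is compact and positive semidefinite, and $\dim\ker T^*=\nu_\Omega(Q)$.
\end{lemma}
\begin{proof}
If $\varphi$ is a rational function with denominator $d$ and no poles on $\Gamma$, then $(I-\Pi)\varphi\Pi$ vanishes on
$dH_1^2$ and therefore has finite rank. Such functions are dense in $C(\Gamma)$ by the Hartogs--Rosenthal
theorem~\cite{Gam}. It follows that $(I-\Pi)R\Pi$ is compact, and so is $T^*T-(T^*T)^2=\Pi R(I-\Pi)R\Pi$. By
Lemma~\ref{lem:codim}, the range of $T$ is closed and has codimension $\nu_\Omega(Q)$. Thus $T^*T$ is invertible on
$(\ker T)^\perp$, and $I-T^*T$ is compact on that space. The claim follows from the polar decomposition of $T$.
\end{proof}

\begin{definition}
The numbers $0\le s_1(Q)\le s_2(Q)\le\dots\le1$ are defined by letting $1-s_j(Q)^2$ be the $j$th largest eigenvalue of
$I-TT^*$.
\end{definition}

We will use two consequences of the min--max principle. If $\|T^*y\|\le\delta\|y\|_Q$ on a subspace of dimension $m$, then
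$s_m(Q)\le\delta$. If $\|T^*y\|\ge\delta\|y\|_Q$ on a subspace of codimension $N$, then $s_{N+1}(Q)\ge\delta$.

\section{Randomized numerical methods}\label{sec:methods}

In this section, $\widehat P=P+E$ denotes the available data. Whenever a random matrix enters only through its range, it
makes no difference to the eigenvalues whether it is Gaussian or uniformly distributed among the matrices with
orthonormal columns.

\subsection{Normal rank projection}

For an $n\times n$ pencil of normal rank $r$, the method of~\cite{HMP23}, which is Algorithm~2 in~\cite{KP}, computes the
eigenvalues of
\begin{equation}\label{eq:two}
U^*\widehat P(\lambda)V,\qquad U,V\in\CC^{n\times r}\text{ independent and Gaussian}.
\end{equation}
For an $r\times n$ pencil of normal rank $r$, the left factor is not needed and one obtains the \emph{one-sided projection}
$\widehat P(\lambda)V$. Tall pencils are treated by transposition. When $E=0$, every eigenvalue of $P$ is an eigenvalue of
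the projected pencil.

\subsection{Regularization without the normal rank}

Any $\ell\times n$ pencil can be extended to the pencil $[\widehat P(\lambda)\ \ \tau I_\ell]$, which has full row rank at every
point of $\CC$. Its one-sided projection leads to the following method.

\medskip\noindent\hrule\smallskip\noindent
{\bf Algorithm 1: Eigenvalues of a singular pencil without rank decisions.}
\smallskip\hrule\smallskip\noindent
{\bf Input:} $\widehat A,\widehat B\in\CC^{\ell\times n}$, parameter $\tau>0$ (default: a bound $\epsilon$ on the data error).\\
{\bf Output:} Candidates for the finite eigenvalues.\\
\begin{tabular}{ll}
{\footnotesize 1:} & Draw independent Gaussian matrices $V_1\in\CC^{n\times\ell}$ and $V_2\in\CC^{\ell\times\ell}$.\\
{\footnotesize 2:} & Return the finite eigenvalues of $(\widehat AV_1+\tau V_2)-\lambda\widehat BV_1$.
\end{tabular}
\smallskip\hrule\medskip

Unlike~\eqref{eq:two}, this method moves the eigenvalues even when $E=0$. With the default parameter, however, we will see
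that it moves them by no more than is to be expected from the data error.

\subsection{Gaussian perturbation}

The method of~\cite{KSG}, which can also be read as a model for Wilkinson's observation, replaces a square pencil $P$ by
\begin{equation}\label{eq:gauss}
P(\lambda)+\tau(G_0-\lambda G_1),\qquad G_0,G_1\in\CC^{n\times n}\text{ independent and Gaussian}.
\end{equation}

\section{Probabilistic analysis}\label{sec:analysis}

Our main result applies to the one-sided projection of an arbitrary wide matrix polynomial.

\begin{theorem}\label{thm:main}
Let $\Omega$ be smooth, and let $Q$ be an $r\times n$ matrix polynomial, $n>r$, with full row rank on $\partial\Omega$. Let
$V\in\CC^{n\times r}$ be Gaussian and $N=\nu_\Omega(QV)$. Then, for every $m\ge1$,
\begin{equation}\label{eq:main}
\EE(m-N)_+\le\sum_{j=1}^m s_j(Q)^2 .
\end{equation}
\end{theorem}

By Lemma~\ref{lem:null}, $QV$ is almost surely nonsingular on $\Gamma$, so that $N$ is well defined. For a nonsingular
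$M\in\CC^{n\times n}$ we set
\[
F(M)=\sum_{j=1}^m s_j(QM^{-1})^2\in[0,m].
\]
Then $F(I)$ is the right-hand side of~\eqref{eq:main}, and $F(WM)=F(M)$ for unitary $W$. We will show that $F$ does not
increase on average along a random walk, up to a negligible error, and that it is eventually at least about $(m-N)_+$.

Let $\mu=m-\nu_\Omega(Q)$. Since $QVH^2_r\subset QH^2_n$, Lemma~\ref{lem:codim} gives $N\ge\nu_\Omega(Q)$, and there is nothing to
prove if $\mu\le0$. We therefore assume $\mu\ge1$ until the proof is complete. The operators $TT^*$ and $T^*T$ have the same
nonzero eigenvalues, so Ky Fan's principle yields
\begin{equation}\label{eq:kyfan}
F(I)=\min_{\mathcal S}\|RS\|_F^2 .
\end{equation}
Here $\mathcal S$ runs over the subspaces with $\ker T\subset\mathcal S\subset H^2_n$ and $\dim(\mathcal S/\ker T)=\mu$, and $S$ is
the orthogonal projector onto $\mathcal S$. The minimum is attained by a subspace that is invariant under $\Pi R\Pi$.
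Replacing $Q$ by $QM^{-1}$ replaces the admissible subspaces $\mathcal S$ by $M\mathcal S$. In particular, $F$ is an infimum of
continuous functions of $M$, and hence measurable.

\subsection{An averaging inequality}

Let $X_1,\dots,X_{n^2}$ be a basis of the Hermitian $n\times n$ matrices that is orthonormal in the Frobenius inner product.
Then $\sum_aX_aZX_a=(\tr Z)I$ for every $Z\in\CC^{n\times n}$. An operator $Z$ on $L^2_n$ is an $n\times n$ array of operators
$Z_{ij}$ on $L^2_1$, and the identity becomes
\begin{equation}\label{eq:ptr}
\sum_aX_aZX_a=(\ptr Z)\otimes I_n,\qquad \ptr Z:=\sum_{i=1}^nZ_{ii}.
\end{equation}
The kernel of $Q(z)$ has dimension $k$ at every $z\in\Gamma$, and thus
\begin{equation}\label{eq:const}
\sum_aX_aKX_a=kI,\qquad \sum_aX_a^2=nI .
\end{equation}

\begin{lemma}\label{lem:step}
Let $Y$ be uniformly distributed on $\{\pm X_1,\dots,\pm X_{n^2}\}$. There is an absolute constant $c_0$ such that
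\[
\EE\,F(\mathrm e^{hY}M)\le F(M)+c_0mh^4
\]
for all nonsingular $M$ and all $h>0$.
\end{lemma}
\begin{proof}
We may assume $M=I$ by replacing $Q$ with $QM^{-1}$. Let $\mathcal S$ be a minimizer in~\eqref{eq:kyfan} that is invariant under
$\Pi R\Pi$, and fix $X=X_a$. Let $S(h)$ and $K(h)$ be the orthogonal projectors onto $\mathrm e^{hX}\mathcal S$ and
$\mathrm e^{hX}\range K$, and put
\[
R(h)=I-K(h),\qquad C(h)=R(h)S(h),\qquad \Phi_a(h)=\|C(h)\|_F^2 .
\]
Applying~\eqref{eq:kyfan} to $Q\mathrm e^{-hX}$ gives
\begin{equation}\label{eq:touch}
F(\mathrm e^{hX})\le\Phi_a(h),\qquad F(I)=\Phi_a(0).
\end{equation}

We first compute derivatives. Differentiating $S(h)\mathrm e^{hX}S(0)=\mathrm e^{hX}S(0)$ gives $S'S=(I-S)XS$. Since
$S'=S'S+SS'$, we obtain
\[
S'=(I-S)XS+SX(I-S),\qquad\text{and likewise}\qquad K'=RXK+KXR .
\]
Substitution into $C'=-K'S+RS'$ leads to
\begin{equation}\label{eq:Cprime}
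C'=(I-2K)XC+CX(I-2S).
\end{equation}
The operator $C(h)$ is a contraction of rank at most $\mu$. It is therefore continuous in the Hilbert--Schmidt norm,
and~\eqref{eq:Cprime} shows that it is smooth in that norm. As $\|X\|\le1$, the three differential equations bound the
first four derivatives of $C$ by an absolute constant times $\sqrt m$ in that norm. Hence $|\Phi_a^{(4)}|$ is at most an
absolute constant times $m$.

From $C^*(I-2K)=C^*$, $(I-2S)C^*=-C^*$, and~\eqref{eq:Cprime} we get
\begin{align*}
\Phi_a'&=2\tr\big(X(CC^*-C^*C)\big),\\
\tfrac14\Phi_a''&=\tr\big(X(I-2K)X\,CC^*\big)-\tr\big(X(I-2S)X\,C^*C\big)-2\tr(XCXC^*).
\end{align*}
We now set $h=0$, write $D=C^*C=SRS$, and sum over $a$. By~\eqref{eq:ptr} and~\eqref{eq:const},
\begin{equation}\label{eq:laplace}
\frac18\sum_a\Phi_a''(0)=-k\tr D+\sum_a\tr(X_aSX_aD)-\|\ptr C\|_F^2 .
\end{equation}

The invariance of $\mathcal S$ is used twice. First, $S$ commutes with the positive semidefinite operator $\Pi K\Pi$, so that
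\[
S=SKS+D\le\Pi K\Pi+D .
\]
The matrices $X_a$ commute with $\Pi$, and $D=\Pi D\Pi\ge0$. Therefore~\eqref{eq:ptr} and~\eqref{eq:const} give
\[
\sum_a\tr(X_aSX_aD)\le k\tr D+\|\ptr D\|_F^2 .
\]
Second, $\Pi C=\Pi R\Pi S=SRS=D$. Thus $\ptr D$ is the product of the scalar Hardy projector with $\ptr C$, and
$\|\ptr D\|_F\le\|\ptr C\|_F$. It follows that the right-hand side of~\eqref{eq:laplace} is nonpositive. Taylor's formula
for $\Phi_a(h)+\Phi_a(-h)$, summed over $a$ and combined with~\eqref{eq:touch}, completes the proof.
\end{proof}

\subsection{Proof of the main result}

The next lemma shows that the random walk separates singular values. This is a familiar property of products of random
matrices, see~\cite{NRW}; we include the short argument.

\begin{lemma}\label{lem:gap}
Let $J=\lceil h^{-3}\rceil$ and $M_h=\mathrm e^{hY_J}\cdots\mathrm e^{hY_1}$, where $Y_1,\dots,Y_J$ are independent copies of $Y$.
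Then the singular values $a_1\ge\dots\ge a_n$ of $M_h$ satisfy $a_{k+1}/a_k\to0$ in probability as $h\to0$.
\end{lemma}
\begin{proof}
Let $Z$ consist of $l$ columns of the identity matrix, and let $\varphi(M)=\frac12\log\det(Z^*M^*MZ)$. If $S$ is the
orthogonal projector onto the range of $\mathrm e^{hX}MZ$, then the first two derivatives of $h\mapsto\varphi(\mathrm e^{hX}M)$ are
$\tr(XS)$ and $2\tr(X(I-S)XS)$. The first four derivatives are bounded in terms of $n$. At $h=0$, the second derivatives for
$X=X_1,\dots,X_{n^2}$ sum to $2l(n-l)$. Hence each step of the walk changes $\varphi$ by $O(h)$, with conditional mean
$h^2l(n-l)/n^2+O(h^4)$. Since $Jh^2\to\infty$, Chebyshev's inequality shows that
$\varphi(M_h)/(Jh^2)\to l(n-l)/n^2$ in probability.

The numbers $\mathrm e^{\varphi(M_h)}$ for the various choices of $Z$ are the column norms of the $l$th compound matrix of $M_h$,
whose spectral norm is $a_1\cdots a_l$. Therefore $\log(a_1\cdots a_l)/(Jh^2)$ has the same limit. Taking the second
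difference at $l=k$ gives $\log(a_k/a_{k+1})/(Jh^2)\to2/n^2$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $W$ be unitary and $QW^*=[Q_1\ Q_2]$, where the $r\times r$ block $Q_2$ is nonsingular on $\Gamma$. Let
$\Sigma=\diag(a_1,\dots,a_n)$ with $a_1\ge\dots\ge a_n>0$. Then
\[
F(\Sigma W)\ge\frac{(m-\nu_\Omega(Q_2))_+}{1+\eta^2},\qquad \eta=\frac{a_{k+1}}{a_k}\max_{z\in\Gamma}\|Q_2(z)^{-1}Q_1(z)\| .
\]
\end{lemma}
\begin{proof}
Partition $\Sigma=\diag(\Sigma_1,\Sigma_2)$ conformably, and let $\widetilde R$ and $\widetilde T$ be the projector and the
operator associated with $\widetilde Q=QW^*\Sigma^{-1}$. At each point of $\Gamma$, the kernel of $\widetilde Q$ consists of
the vectors $(x,Gx)$ with $G=-\Sigma_2Q_2^{-1}Q_1\Sigma_1^{-1}$, and $\|G\|\le\eta$. The vector $(-G^*y,y)$ is orthogonal to
this kernel. Taking its inner product with $(0,y)$ shows that $\|\widetilde R(0,y)\|\ge\|y\|/\sqrt{1+\eta^2}$.

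The subspace $Q_2H^2_r$ has codimension $\nu_\Omega(Q_2)$. Each of its nonzero elements can be written as $c=\widetilde T\xi$ with
$\xi=(0,y)\in H^2_n$, and then
\[
\|\widetilde T^*c\|\ge\frac{\|c\|_{\widetilde Q}^2}{\|\xi\|}
=\frac{\|\widetilde R\xi\|}{\|\xi\|}\,\|c\|_{\widetilde Q}\ge\frac{\|c\|_{\widetilde Q}}{\sqrt{1+\eta^2}} .
\]
Thus $s_j(\widetilde Q)^2\ge1/(1+\eta^2)$ for all $j>\nu_\Omega(Q_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $W$ be a Haar distributed unitary matrix, independent of $M_h$. Since $F(W)=F(I)$, applying Lemma~\ref{lem:step} $J$
times gives
\[
\EE\,F(M_hW)\le F(I)+c_0mJh^4 ,
\]
and $Jh^4\to0$ as $h\to0$. Let $\Sigma_h$ contain the singular values of $M_h$. By the invariance of $F$ and of the Haar
measure, $\EE\,F(M_hW)=\EE\,F(\Sigma_hW)$. The span of the last $r$ columns of $W^*$ has the same distribution as the range
of $V$. Hence, in Lemma~\ref{lem:limit}, $Q_2$ is almost surely nonsingular on $\Gamma$ and $\nu_\Omega(Q_2)$ is distributed
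as $N$. By Lemma~\ref{lem:gap}, $\eta\to0$ in probability. Bounded convergence now yields
$\EE(m-N)_+\le\liminf_{h\to0}\EE\,F(\Sigma_hW)\le F(I)$.
\end{proof}

\subsection{Rectangular pencils}

In the next two theorems, $\Omega$ is an arbitrary bounded open set. It suffices to prove them for smooth sets. To see this,
take a smooth function with compact support in $\Omega$ that equals $1$ at all points of $\Omega$ at distance at least $\rho$
from $\partial\Omega$, and let $\Omega'$ be its superlevel set for a regular value in $(0,1)$. For small $\rho$, the smooth set
$\Omega'\subset\Omega$ contains all eigenvalues of $P$ in $\Omega$, and $\partial\Omega'$ is within $\rho$ of $\partial\Omega$.
Passing to $\Omega'$ can only decrease $N$, and the bounds for $\Omega$ follow by continuity as $\rho\to0$.

\begin{theorem}\label{thm:rect}
Let $\Omega$ be a bounded open set and let $P,E$ be $r\times n$ matrix polynomials, $n>r$. Suppose that $Q=P+E$ has full row
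rank on $\partial\Omega$ and that
\[
\delta:=\max_{z\in\partial\Omega}\|Q(z)^\dagger E(z)\|<1 .
\]
Let $m=\nu_\Omega(P)$ and $N=\nu_\Omega(QV)$ for a Gaussian $V\in\CC^{n\times r}$. Then $\EE(m-N)_+\le m\delta^2$.
\end{theorem}
\begin{proof}
On $\Gamma$ we have $P=Q(I-Q^\dagger E)$, so $P$ has full row rank there. By Lemma~\ref{lem:codim}, the orthogonal complement
of $PH^2_n$ in $(H^2_r,\|\cdot\|_Q)$ has dimension $m$. For $y$ in this complement and $\xi\in H^2_n$,
\[
|\langle T\xi,y\rangle_Q|=|\langle E\xi,y\rangle_Q|\le\delta\|\xi\|\,\|y\|_Q .
\]
Hence $s_m(Q)\le\delta$, and Theorem~\ref{thm:main} applies.
\end{proof}

The condition $\delta<1$ is the hypothesis of the classical theorem, with the inverse replaced by the pseudoinverse. If
$\sigma_r(P)\ge t$ and $\|E\|\le\epsilon<t/2$ on $\partial\Omega$, then it holds with $\delta\le\epsilon/(t-\epsilon)$.

\subsection{Arbitrary singular pencils}

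We now analyze Algorithm~1. The error is allowed to change the normal rank.

\begin{theorem}\label{thm:general}
Let $\Omega$ be a bounded open set and let $P,E$ be $\ell\times n$ matrix polynomials, where $P$ has normal rank $r\ge1$.
Suppose that
\begin{equation}\label{eq:hyp}
\sigma_r(P(z))\ge t>0,\qquad\|E(z)\|\le\epsilon\qquad\text{for all }z\in\partial\Omega .
\end{equation}
Let $m=\nu_\Omega(P)$ and $N=\nu_\Omega\big((P+E)V_1+\tau V_2\big)$, with $\tau>0$ and $V_1,V_2$ as in Algorithm~1. Then
\[
\EE(m-N)_+\le\frac{m}{t^2}\Big(\tau+\frac{\epsilon^2}{\tau}\Big)^2 .
\]
For $\tau=\epsilon$ the right-hand side is $4m\epsilon^2/t^2$.
\end{theorem}
\begin{proof}
We apply Theorem~\ref{thm:main} to $Q=[P+E\ \ \tau I_\ell]$. Multiplication by $P^\dagger$ is bounded and bounded below on
$\mathcal C(P)$. By Lemma~\ref{lem:codim}, the orthogonal complement $\mathcal W$ of $P^\dagger PH^2_n$ in
$P^\dagger\mathcal C(P)\subset L^2_n$ therefore has dimension $m$. For $w\in\mathcal W$, define $y_w\in H^2_\ell$ by
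\[
\langle c,y_w\rangle_Q=\langle P^\dagger c,w\rangle_{L^2}\qquad\text{for all }c\in H^2_\ell .
\]
For $\xi=(\xi_1,\xi_2)\in H^2_{n+\ell}$, the term $P\xi_1$ does not contribute to $\langle T\xi,y_w\rangle_Q$. Consequently,
\[
|\langle T\xi,y_w\rangle_Q|=|\langle P^\dagger(E\xi_1+\tau\xi_2),w\rangle_{L^2}|
\le\frac{\sqrt{\epsilon^2+\tau^2}}{t}\,\|\xi\|\,\|w\| .
\]
To bound $\|y_w\|_Q$ from below, we take $c=Pw\in\mathcal C(P)$, for which $\langle c,y_w\rangle_Q=\|w\|^2$. Pointwise on
$\Gamma$, the vector $(w,-Ew/\tau)$ solves $Q\xi=c$, and $Q^\dagger c$ is the solution of least norm. Thus
$\|c\|_Q\le\sqrt{1+\epsilon^2/\tau^2}\,\|w\|$, which implies
\[
\|y_w\|_Q\ge\|w\|/\sqrt{1+\epsilon^2/\tau^2}.
\]
The vectors $y_w$ therefore form an $m$-dimensional subspace on which
$\|T^*y\|\le\frac{\epsilon^2+\tau^2}{\tau t}\|y\|_Q$. This bounds $s_m(Q)$ and proves the theorem.
\end{proof}

For a regular pencil, perturbed and unperturbed eigenvalues can be matched within the components of a pseudospectrum. The
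following is the analogue for singular pencils, with pseudospectra defined through $\sigma_r$ as in the rectangular
case~\cite{WT}.

\begin{corollary}\label{cor:match}
Let $\Omega_1,\dots,\Omega_q$ be distinct bounded components of $\{z:\sigma_r(P(z))<t\}$, containing $m$ eigenvalues of the
pencil $P$ in total, and let $\|E\|\le\epsilon$ on their boundaries. With probability at least $1-4m\epsilon^2/t^2$, these $m$
eigenvalues can be matched one-to-one with eigenvalues returned by Algorithm~1 for $\tau=\epsilon$, in such a way that matched
eigenvalues lie in the same component. Both are counted with multiplicities.
\end{corollary}
\begin{proof}
We add the bounds of Theorem~\ref{thm:general} for the components and apply Markov's inequality to the total shortfall, which
is an integer.
\end{proof}

\begin{remark}
Let $\lambda_0$ have algebraic multiplicity $m$ and largest Jordan block of size $d$. By~\eqref{eq:smith}, there are
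$c,\rho_0>0$ such that $\sigma_r(P(z))\ge c|z-\lambda_0|^d$ for $|z-\lambda_0|\le\rho_0$. If $\|E\|\le\epsilon$ on this disc,
then with probability at least $1-\eta$ Algorithm~1 with $\tau=\epsilon$ returns at least $m$ eigenvalues within distance
\[
\rho=\Big(\frac{2\epsilon}{c}\sqrt{\frac m\eta}\,\Big)^{1/d}
\]
of $\lambda_0$, provided that $\rho\le\rho_0$. For a regular pencil, Rouch\'e's theorem gives the radius $(\epsilon/c)^{1/d}$.
\end{remark}

\begin{remark}\label{rem:mean}
Spurious eigenvalues can make $N$ larger than $m$. For $Q$ as in Theorem~\ref{thm:main}, $\EE\log|\det Q(z)V|^2$ differs from
$\log\det Q(z)Q(z)^*$ by a constant. As in~\cite{EK}, this gives
\begin{equation}\label{eq:mean}
\EE N=\frac1{4\pi}\int_\Gamma\frac{\partial}{\partial\mathbf n}\log\det\big(Q(z)Q(z)^*\big)\,|\mathrm dz| ,
\end{equation}
where $\mathbf n$ is the outer normal. Since $|N-m|=N-m+2(m-N)_+$, our bounds together with~\eqref{eq:mean} also control
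$\PP(N\ne m)$.
\end{remark}

\subsection{Two-sided projection and Gaussian perturbation}

The pencils~\eqref{eq:two} and~\eqref{eq:gauss} are not one-sided projections of a fixed pencil. We treat them by a scalar
version of Rouch\'e's theorem, in which the maximum over $\Gamma$ is replaced by a mean. Its proof uses standard facts about
model spaces, for which we refer to~\cite{GMR}.

\begin{lemma}\label{lem:scalar}
Let $\Omega$ be the interior of a smooth Jordan curve $\Gamma$, let $z_1,\dots,z_m\in\Omega$, and let $\omega_i$ be the harmonic
measure of $\Omega$ at $z_i$. Let $f,g$ be polynomials such that $\prod_i(z-z_i)$ divides $f$ and $g$ has no root on $\Gamma$.
Then
\[
\big(m-\nu_\Omega(g)\big)_+\le2\sum_{i=1}^m\int_\Gamma\log\big(1+|1-f/g|^2\big)\,\mathrm d\omega_i .
\]
\end{lemma}
\begin{proof}
After a conformal map, $\Omega$ is the unit disc and $f,g$ are holomorphic in it and continuous on its closure. We use
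normalized arc length. Let $\theta$ and $b$ be the Blaschke products whose zeros are $z_1,\dots,z_m$ and the $N=\nu_\Omega(g)$
zeros of $g$, respectively. Then $f/g=\theta\psi/b$ with $\psi$ bounded and holomorphic.

The space $\mathcal K=H^2_1\ominus\theta H^2_1$ has dimension $m$. Its Takenaka--Malmquist basis $e_1,\dots,e_m$ is orthonormal, and
$|e_i|^2$ is the density of $\omega_i$. Let $A_b$ be the compression to $\mathcal K$ of multiplication by $b$. The intersection
$\mathcal K\cap bH^2_1$ has dimension at least $m-N$. If $bv$ belongs to it, then $v\in\mathcal K$, because
$\langle v,\theta\varphi\rangle=\langle bv,\theta b\varphi\rangle=0$ for all $\varphi\in H^2_1$, and $\|A_bv\|=\|v\|$. Hence
\[
(m-N)_+\le\|A_b\|_F^2=\sum_{i=1}^m\|A_be_i\|^2 .
\]

Put $u=1-f/g$. For fixed $i$, let $c$ be the outer function with $|c|^2=1/(1+|u|^2)$ on $\Gamma$ and $c(z_i)>0$. Since
$\theta\psi ce_i\perp\mathcal K$, we have $\|A_be_i\|\le\|(b-\theta\psi c)e_i\|$, and therefore
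\begin{align*}
\|A_be_i\|^2&\le\int_\Gamma|1-c+cu|^2\,\mathrm d\omega_i\le2\int_\Gamma\big(|1-c|^2+|cu|^2\big)\,\mathrm d\omega_i\\
&=4\big(1-c(z_i)\big)\le-4\log c(z_i)=2\int_\Gamma\log(1+|u|^2)\,\mathrm d\omega_i .\qedhere
\end{align*}
\end{proof}

The integrand will be estimated with the function $\chi(y)=\min\{y,\sqrt y\}$, which is concave and subadditive on $[0,\infty)$.

\begin{lemma}\label{lem:det}
Let $M$ be a random square matrix and $\Delta=\det(I+M)$. Let $x$ be a random variable that bounds the nuclear norm of $M$ and
satisfies $\EE[\log|\Delta|\mid x]\ge-2x$. Then
\[
\EE\log\big(1+|1-1/\Delta|^2\big)\le15\,\EE\,\chi(x^2).
\]
\end{lemma}
\begin{proof}
The moduli of the eigenvalues of $M$ sum to at most $x$, so $1-x\le|\Delta|\le\mathrm e^x$ and $|\Delta-1|\le\mathrm e^x-1$. For
$x\le1/2$ this gives $|1-1/\Delta|\le2.6x$, and the logarithm is at most $7x^2$. For $x>1/2$ we write it as
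$\log(|\Delta|^2+|\Delta-1|^2)-2\log|\Delta|$. Its conditional expectation is at most $\log2+6x\le15\min\{x^2,x\}$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $P$ be an $n\times n$ pencil of normal rank $r\ge1$, with $k=n-r\ge1$. Let $\Omega$ be the interior of a smooth Jordan curve
$\Gamma$ on which $\sigma_r(P(z))\ge t$. Let $m=\nu_\Omega(P)$ and $0<\epsilon\le t/2$.
\begin{enumerate}
\item[a)] If $\|E(z)\|\le\epsilon$ on $\Gamma$, then the number $N$ of eigenvalues of~\eqref{eq:two} in $\Omega$ satisfies
\[
\EE(m-N)_+\le120\,m\,r^2k^2\,\frac{\epsilon^2}{t^2}\log^2\frac{\mathrm et}{\epsilon}.
\]
\item[b)] If $0<\tau\sqrt{1+|z|^2}\le\epsilon$ on $\Gamma$, then the number $N$ of eigenvalues of~\eqref{eq:gauss} in $\Omega$
satisfies
\[
\EE(m-N)_+\le60\,m\,r^3k\,\frac{\epsilon^2}{t^2}\log\frac{\mathrm et}{\epsilon}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $g$ be the determinant of the regularized pencil. By Lemma~\ref{lem:null}, it almost surely has no root on $\Gamma$. In
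both cases we will choose $f$ as a combination, with polynomial coefficients, of the $r\times r$ minors of $P$. Then
Lemma~\ref{lem:scalar} applies with the eigenvalues of $P$ as the points $z_i$. The measures $\omega_i$ are not random, so
\begin{equation}\label{eq:pointwise}
\EE(m-N)_+\le2m\sup_{z\in\Gamma}\EE\log\big(1+|1-f(z)/g(z)|^2\big).
\end{equation}
Fix $z\in\Gamma$. By unitary invariance we may assume $P(z)=\diag(\Sigma,0)$ with $\|\Sigma^{-1}\|\le1/t$. We write
$a=\epsilon^2/t^2$ and $L=\log(1/a)$, so that $L+2=2\log(\mathrm et/\epsilon)$. We will also use that $\|G^{-1}v\|^{-2}$ is a
standard exponential variable for a square Gaussian matrix $G$ and a fixed unit vector $v$.

a) Take $f=\det(U^*PV)$. Almost surely, we can factor $U^*=U_0[I\ \ Z_2]$ and
$V=\left[\begin{smallmatrix}I\\Z_1\end{smallmatrix}\right]V_0$ with nonsingular $r\times r$ matrices $U_0,V_0$. Then
$g(z)/f(z)=\Delta=\det(I+M)$, where
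\[
M=\Sigma^{-1}[I\ \ Z_2]\,E(z)\begin{bmatrix}I\\Z_1\end{bmatrix}.
\]
The nuclear norm of $M$ is at most $x=\sqrt a\,(r+\|Z_1\|_F^2)^{1/2}(r+\|Z_2\|_F^2)^{1/2}$. Multiplying $Z_1$ and $Z_2$ by
independent uniform phases changes neither their joint distribution nor $x$. Since $\log|\Delta|$ is subharmonic in each of the two
factors, its mean over the phases is at least its value at $Z_1=0$, $Z_2=0$. That value is at least
$r\log(1-\sqrt a)\ge-2r\sqrt a\ge-2x$. Thus Lemma~\ref{lem:det} applies.

The matrix $Z_1$ is the product of a $k\times r$ Gaussian matrix and the inverse of an independent $r\times r$ Gaussian matrix. The
squared norm of each of its columns is therefore a $\mathrm{Gamma}(k)$ variable divided by an independent exponential one.
Equivalently, it equals $1/\beta_j-1$ with $\beta_j\sim\mathrm{Beta}(1,k)$, the distribution that governs the first order
analysis in~\cite{KP}. The rows of $Z_2$ give variables $\beta_l'$ with the same distribution, independent of the $\beta_j$, and
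$x^2=\sum_{j,l=1}^ra/(\beta_j\beta_l')$. The density of $\mathrm{Beta}(1,k)$ is at most $k$, and $\chi$ is subadditive. Hence
\[
\EE\,\chi(x^2)\le r^2k^2\int_0^1\chi(a/w)\log(1/w)\,\mathrm dw=r^2k^2a\big(\tfrac12L^2+2L+4\big)\le r^2k^2a(L+2)^2 .
\]
Inserting this into Lemma~\ref{lem:det} and~\eqref{eq:pointwise} proves a).

b) Let $f$ be $\tau^k$ times the coefficient of $s^k$ in $\det(P(\lambda)+s(G_0-\lambda G_1))$. We have
$G_0-zG_1=\sqrt{1+|z|^2}\,G$ with $G$ Gaussian. Partitioning $G$ like $P(z)$, we obtain $g(z)/f(z)=\det(I+M)$ with
\[
M=\tau\sqrt{1+|z|^2}\;\Sigma^{-1}Z,\qquad Z=G_{11}-G_{12}G_{22}^{-1}G_{21}.
\]
We take $x=\sqrt{ar}\,\|Z\|_F$. The distribution of $Z$ is invariant under multiplication by a phase, so
$\EE[\log|\Delta|\mid x]\ge0$. Given $G_{21}$ and $G_{22}$, the entry $Z_{ij}$ is centered complex normal with variance
$1+\|G_{22}^{-1}G_{21}e_j\|^2$, and the reciprocal of this variance has the distribution $\mathrm{Beta}(1,k)$. Subadditivity and
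Jensen's inequality give
\[
\EE\,\chi(x^2)\le r^2k\int_0^1\chi(ar/w)\,\mathrm dw\le r^3ka(L+2).
\]
Lemma~\ref{lem:det} and~\eqref{eq:pointwise} complete the proof.
\end{proof}

\section{Examples}\label{sec:examples}

In the following examples, $\Omega$ is the unit disc and all quantities are obtained analytically.

\begin{example}
Let $0<\varphi<\pi/2$ and consider the pencils
\[
P(\lambda)=[\lambda\cos\varphi\,I_m\ \ \ 0],\qquad E=[0\ \ \ \sin\varphi\,I_m].
\]
On the unit circle, $Q=P+E$ has orthonormal rows, so $\delta=\sin\varphi$. Here $N\le m$, and~\eqref{eq:mean} gives
$\EE N=m\cos^2\varphi$. Thus $\EE(m-N)_+=m\delta^2$, and Theorems~\ref{thm:main} and~\ref{thm:rect} hold with equality.

The same is true for the $1\times2$ polynomials $P(\lambda)=[\lambda^m\cos\varphi\ \ 0]$ and $E=[0\ \ \sin\varphi]$. In this case all
$m$ eigenvalues leave the disc together, with probability $\sin^2\varphi$. Under the hypotheses of Theorem~\ref{thm:rect}, losing
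all eigenvalues can therefore be as likely as losing one.
\end{example}

\begin{example}
Let $P(\lambda)=\diag(\lambda I_m,0_k)$ and $E=0$, so that $t=1$. For Algorithm~1 we have $N\le m$, and~\eqref{eq:mean} gives
\[
\EE(m-N)_+=\frac{m\tau^2}{1+\tau^2},
\]
while Theorem~\ref{thm:general} gives the bound $m\tau^2$. For exact data, that theorem is thus asymptotically sharp as
$\tau\to0$, for all $m$ and $k$.
\end{example}

\begin{example}
Let $P(\lambda)=\diag(\lambda,0_k)$ and $E=\diag(0,\epsilon I_k)$, so that $r=m=t=1$. With Gaussian vectors $U=(u_1,u_2)$ and
$V=(v_1,v_2)$, where $u_2,v_2\in\CC^k$, the eigenvalue of~\eqref{eq:two} is
\[
-\epsilon\,\frac{u_2^*v_2}{\overline u_1v_1}.
\]
As $k\to\infty$, $u_2^*v_2/\sqrt k$ converges in distribution to a standard complex normal variable. For $\epsilon=k^{-1/4}$, the
normal rank projection therefore loses the eigenvalue with probability tending to one. On the same data, Algorithm~1 with
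$\tau=\epsilon$ loses it with probability at most $4/\sqrt k$. In particular, no bound that depends only on $m$ and $\epsilon/t$
and tends to zero with $\epsilon/t$ can replace Theorem~\ref{thm:two}\,a).
\end{example}

\section{Conclusions}

We have shown that randomly regularized singular pencils obey one half of Rouch\'e's theorem in a probabilistic sense. When a
fixed data error is small compared with the $r$th singular value on the boundary of a bounded region, the region is unlikely to
contain fewer eigenvalues than before. No assumption on multiplicities, minimal indices, or the position of the spurious
eigenvalues is needed. For one-sided projections the bound is sharp, and it leads to a regularization of arbitrary singular pencils
whose guarantee does not depend on the dimension.

Several questions are left open. We do not expect the powers of $r$ and $k$ in Theorem~\ref{thm:two} to be optimal. Our proofs
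do not cover real random matrices, or errors that depend on the random matrices, such as the roundoff of the eigenvalue solver.
Finally, the results show that approximations of the true eigenvalues are present among the computed ones. Separating them from
the spurious eigenvalues requires an additional test, such as those in~\cite{HMP19,HMP23,KSG}, which we have not analyzed.

\begin{thebibliography}{99}
\small

\bibitem{DK} J.~W. Demmel and B.~K{\aa}gstr\"om. Computing stable eigendecompositions of matrix pencils.
\emph{Linear Algebra Appl.}, 88/89:139--186, 1987.

\bibitem{DDM} F.~De Ter\'an, F.~M. Dopico, and J.~Moro. First order spectral perturbation theory of square singular matrix
pencils. \emph{Linear Algebra Appl.}, 429:548--576, 2008.

\bibitem{EK} A.~Edelman and E.~Kostlan. How many zeros of a random polynomial are real?
\emph{Bull. Amer. Math. Soc.}, 32:1--37, 1995.

\bibitem{EKN} E.~N.~W. Epperly, D.~Kressner, and Y.~Nakatsukasa. Randomized algorithms in numerical linear algebra for
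scientific computing. arXiv:2610.38157, 2026.

\bibitem{Gam} T.~W. Gamelin. \emph{Uniform Algebras}. Prentice-Hall, 1969.

\bibitem{Gan} F.~R. Gantmacher. \emph{The Theory of Matrices}. Chelsea, 1959.

\bibitem{GMR} S.~R. Garcia, J.~Mashreghi, and W.~T. Ross. \emph{Introduction to Model Spaces and their Operators}.
Cambridge University Press, 2016.

\bibitem{GM} K.~Glover and D.~McFarlane. Robust stabilization of normalized coprime factor plant descriptions with
$H_\infty$-bounded uncertainty. \emph{IEEE Trans. Automat. Control}, 34:821--830, 1989.

\bibitem{GS} I.~C. Gohberg and E.~I. Sigal. An operator generalization of the logarithmic residue theorem and the theorem of
Rouch\'e. \emph{Math. USSR Sb.}, 13:603--625, 1971.

\bibitem{HS} U.~Haagerup and H.~Schultz. Invariant subspaces for operators in a general II$_1$-factor.
\emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, 109:19--111, 2009.

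\bibitem{HMP19} M.~E. Hochstenbach, C.~Mehl, and B.~Plestenjak. Solving singular generalized eigenvalue problems by a
rank-completing perturbation. \emph{SIAM J. Matrix Anal. Appl.}, 40:1022--1046, 2019.

\bibitem{HMP23} M.~E. Hochstenbach, C.~Mehl, and B.~Plestenjak. Solving singular generalized eigenvalue problems. Part II:
Projection and augmentation. \emph{SIAM J. Matrix Anal. Appl.}, 44:1589--1618, 2023.

\bibitem{KP} D.~Kressner and B.~Plestenjak. Analysis of eigenvalue condition numbers for a class of randomized numerical
methods for singular matrix pencils. arXiv:2305.13118, 2023.

\bibitem{KSG} D.~Kressner and I.~\v{S}ain Glibi\'c. Singular quadratic eigenvalue problems: linearization and weak condition
numbers. \emph{BIT}, 63:18, 2023.

\bibitem{Kri} M.~Krishnapur. From random matrices to random analytic functions. \emph{Ann. Probab.}, 37:314--346, 2009.

\bibitem{LN} M.~Lotz and V.~Noferini. Wilkinson's bus: weak condition numbers, with an application to singular polynomial
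eigenproblems. \emph{Found. Comput. Math.}, 20:1439--1473, 2020.

\bibitem{NRW} J.~R. Norris, L.~C.~G. Rogers, and D.~Williams. Brownian motions of ellipsoids.
\emph{Trans. Amer. Math. Soc.}, 294:757--765, 1986.

\bibitem{Shao} N.~Shao. Stabilizing the Rayleigh--Ritz procedure by randomization. arXiv:2604.01037, 2026.

\bibitem{Sod} M.~Sodin. Zeros of Gaussian analytic functions. \emph{Math. Res. Lett.}, 7:371--381, 2000.

\bibitem{Ste} G.~W. Stewart. Perturbation theory for rectangular matrix pencils.
\emph{Linear Algebra Appl.}, 208/209:297--301, 1994.

\bibitem{Wil} J.~H. Wilkinson. Kronecker's canonical form and the QZ algorithm.
\emph{Linear Algebra Appl.}, 28:285--303, 1979.

\bibitem{WT} T.~G. Wright and L.~N. Trefethen. Pseudospectra of rectangular matrices.
\emph{IMA J. Numer. Anal.}, 22:501--519, 2002.

\end{thebibliography}

\end{document}
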